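\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\dmin}{\Delta_{\min}}
\newcommand{\dmax}{\Delta_{\max}}

\title{Graph Feedback Bandits on Similar Arms:\\ A Short Regret Analysis Without Layering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit stochastic bandits in which a pull reveals the rewards of all arms whose means are within $\epsilon$ of the pulled arm's mean. The main theorem of Qi, Guo, Zhu and Zhang bounds the regret of their Double-UCB algorithm by $O(\log^2T)$ on a fixed instance, with a gap-free form $O(\sqrt T\log T)$. Its proof relies on the layering theorem for general feedback graphs. We give a short, self-contained proof by counting the pulls in two cliques. It applies to the same algorithm with the same tuning, and yields the sharper orders $O(\log T)$ and $O(\sqrt{T\log T})$. We recover the original inequalities with their constants, subject to two corrections that counterexamples show to be necessary. The same count also covers Conservative-UCB and UCB-N.
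\end{abstract}

\section{Introduction}

In a multi-armed bandit problem with graph feedback, pulling an arm shows the learner the rewards of that arm and of its neighbors. \citet{qi2024,qi2025} study the case in which two arms are neighbors exactly when their means differ by less than $\epsilon$. Their Double-UCB algorithm first builds an independent dominating set. In each later round it uses upper confidence bounds (UCBs) to choose a member of this set, and then to choose an arm in that member's neighborhood.

Their main result \citep[Theorem 2 and Corollary 1]{qi2025} is a regret bound for this algorithm. The difficult part is the regret incurred inside the neighborhood that contains the best arm. For this part they invoke a theorem of \citet{lykouris2020}, which sorts the pulls into layers of independent sets and the gaps into dyadic phases. A further threshold argument gives the gap-free bound, and a theorem on claw-free graphs brings in the domination number.

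None of these tools is needed. Every neighborhood is a union of two cliques. At the $n$-th pull in a clique, all its arms have been observed at least $n$ times, so the regret of that pull is of order $\sqrt{(\log T)/n}$. It remains to sum over $n$. We contribute the following.

\begin{enumerate}
\item We turn this observation into a complete proof, which gives the gap-dependent and gap-free bounds together (Theorem~\ref{thm:main}). It consists of Lemma~\ref{lem:conf} and Appendices~\ref{app:graph} and~\ref{app:main}. The only probabilistic input is one exponential moment.
\item We deduce the original inequalities with their constants (Corollary~\ref{cor:orig}). Two corrections are needed (Proposition~\ref{prop:counter}). When the means are very widely spread, the cost of initialization must be added; this never happens for rewards in $[0,1]$. Also, the smaller constant asserted for the informal regime ``$\epsilon\ll\dmin$'' is false.
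\item We apply the same count to the other stationary algorithms in \citet{qi2025}: Conservative-UCB, with and without the graph, and UCB-N.
\end{enumerate}
Table~\ref{tab:regret} compares the leading terms. We do not treat the lower bounds or the ballooning setting.

\begin{table}[htbp]
\centering
\caption{Leading regret terms, with $L=\log(\sqrt2T)$ and $\dmin<\epsilon$. Here $S\ge1/\dmin$.}
\label{tab:regret}
\begin{tabular}{lcc}
\toprule
Algorithm & \citet{qi2025} & This paper\\
\midrule
Double-UCB (gap-dependent) & $32L^2S$ & $16L/\dmin$\\
Double-UCB and UCB-N (gap-free) & $16\sqrt T L$ & $4\sqrt{2TL}$\\
Conservative-UCB (without graph) & $16\epsilon L/\Delta_{2\epsilon}^2$ & $15\epsilon L/\Delta_{2\epsilon}^2$\\
Conservative-UCB (with graph) & $8\sqrt T L$ & $2\sqrt{5TL}$\\
\bottomrule
\end{tabular}
\end{table}

\section{Related Works}

Graph feedback goes back to \citet{mannor2011}. In the stochastic case, \citet{caron2012} introduced UCB-N and analyzed it by counting pulls within cliques, an idea that we borrow. They charge every pull in a clique $C$ the largest gap in $C$, which leads to the ratio $\max_{i\in C}\Delta_i/\min_{i\in C}\Delta_i^2$. \citet{lykouris2020} obtained an inverse-linear dependence on the gaps by layering, at the cost of a factor $\log T$. \citet{mehta2023} added a further argument that reduces this factor to $\log_2\alpha+3$, where $\alpha$ is the independence number. His refinement would also save a logarithm for Double-UCB, but it keeps both the layers and the phases. Our contribution is a proof that needs neither.

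We charge each pull its own confidence width and sum the widths, as in the textbook analysis of UCB \citep[see][]{foster2023}. Splitting a neighborhood into two cliques is an idea of \citet{qi2024,qi2025}, who use it for Conservative-UCB. Our count of the rounds spent in the other neighborhoods also follows theirs.

Concentration needs some care. Double-UCB uses a smaller confidence radius than \citet{lykouris2020}, and a union bound over all arms and sample sizes only bounds the failure probability by $K/T$, which can be $1$. We therefore require optimism of just two arms, much as \citet[Chapter 7]{lattimore2020} do for the best arm. All upward errors are absorbed into one random variable, whose mean is bounded by the usual exponential-moment method for maxima \citep[Section 2.5]{boucheron2013}.

\section{Problem Formulation}

\subsection{Graph Feedback with Similar Arms}

The horizon is $T\ge2$, and the set $V$ of arms has size $K\le T$. The reward vectors $X_t=(X_t(i))_{i\in V}$ are i.i.d.\ over rounds. Arm $i$ has mean $\mu(i)$ and is $\frac12$-subGaussian:
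\[
\E\, e^{\lambda(X_t(i)-\mu(i))}\le e^{\lambda^2/8}\qquad(\lambda\in\mathbb R).
\]
By Hoeffding's lemma, this includes rewards in $[0,1]$. Fix $\epsilon>0$. In the feedback graph $G$, the closed neighborhood of $j$ is
\[
N_j:=\{i\in V:|\mu(i)-\mu(j)|<\epsilon\}.
\]
In round $t$ the learner pulls $i_t$ and observes $X_t(i)$ for all $i\in N_{i_t}$. Fix an optimal arm $i^*$ and put $\Delta_i:=\mu(i^*)-\mu(i)$. The regret of a policy $\pi$ is
\[
R_T(\pi):=\E\sum_{t=1}^T\Delta_{i_t}.
\]

\subsection{Notations}

Let $\dmin:=\min_{i\ne i^*}\Delta_i$ and $\dmax:=\max_i\Delta_i$. We write $x_+:=\max\{x,0\}$ and read $1/0$ as $+\infty$. Let $O_t(i)$ be the number of observations of $i$ before round $t$, and let $\bar\mu_t(i)$ be their average. All algorithms use the tuning $\delta=1/T$ of \citet{qi2025}, so the UCB index is
\[
U_t(i):=\bar\mu_t(i)+\sqrt{L/O_t(i)},\qquad L:=\log(\sqrt2T)>1.
\]
A set of arms is \emph{independent} if no two of its members are adjacent, and \emph{dominating} if their neighborhoods cover $V$. Let $\gamma(G)$ be the least size of a dominating set, and put
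\[
C_0:=\frac{4\log(4\gamma(G))}{\epsilon}+\frac{4\pi^2}{3\max\{\epsilon,\dmin\}}.
\]

\section{Stationary Environments}

We first record the facts about $G$ that we use, and then take the algorithms in turn. Full proofs are in Appendix~\ref{app:proofs}.

\begin{proposition}\label{prop:graph}
For each arm $j$, the sets $N_j^+:=\{i\in N_j:\mu(i)\ge\mu(j)\}$ and $N_j^-:=N_j\setminus N_j^+$ are cliques. Let $\alpha_0,\dots,\alpha_m$ be an independent dominating set, listed by decreasing mean, and put $d_k:=\mu(\alpha_0)-\mu(\alpha_k)$. Then $i^*\in N_{\alpha_0}^+$ and
\begin{equation}\label{eq:series}
\sum_{k=1}^m\frac{d_k+\Delta_{\alpha_0}+\epsilon}{d_k^2}\le\frac{C_0}{4}.
\end{equation}
\end{proposition}

\subsection{Double-UCB}

The algorithm has two stages. Ties are broken arbitrarily.
\begin{enumerate}
\item \emph{Initialization.} While some arm is unobserved, pull one such arm. Let $\cI$ be the set of arms pulled in this stage.
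\item \emph{Main rounds.} Choose $j_t\in\arg\max_{j\in\cI}U_t(j)$ and pull $i_t\in\arg\max_{i\in N_{j_t}}U_t(i)$.
\end{enumerate}
The set $\cI$ is independent and dominating. The regret of the initialization is $R_0:=\E\sum_{j\in\cI}\Delta_j$.

\medskip\noindent\textbf{Regret Analysis of Double-UCB.}
Define
\[
B:=\begin{cases}\min\bigl\{16L/\dmin,\ 4\sqrt{2TL}\bigr\},&\dmin<\epsilon,\\ 0,&\dmin\ge\epsilon.\end{cases}
\]

\begin{theorem}\label{thm:main}
On every instance,
\[
R_T(\pi_{\mathrm{Double}})\le R_0+B+C_0L+\dmax .
\]
\end{theorem}

\begin{proof}[Proof Sketch]
There is a random variable $\Lambda$ with mean at most $4L$ such that $U_t(i)\le\mu(i)+\sqrt{\Lambda/O_t(i)}$ always holds. Suppose that the indices of $\alpha_0$ and $i^*$ never fall below their means. Then $j_t=\alpha_k$ in at most $\Lambda/d_k^2$ rounds, and \eqref{eq:series} gives the term $C_0L$. When $j_t=\alpha_0$, the $n$-th pull in either half of $N_{\alpha_0}$ costs at most $\sqrt{\Lambda/n}$. Summing over $n$ gives $B$. See Appendix~\ref{app:main}.
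\end{proof}

To compare this with the original statement, let $\cI(i^*)$ be the family of independent dominating sets of the subgraphs induced by $N_j$, for $j\in N_{i^*}$. Put
\[
S:=\max_{I\in\cI(i^*)}\sum_{i\in I\setminus\{i^*\}}\frac1{\Delta_i},\qquad
C_1:=\frac{4(\log(2\gamma(G))+1)}{\epsilon}+\frac{4\pi^2}{3\max\{\epsilon,\dmin\}}.
\]
Theorem 2 and Corollary 1 of \citet{qi2025} together assert that
\begin{equation}\label{eq:orig}
R_T(\pi_{\mathrm{Double}})\le\min\bigl\{32L^2S,\ 16\sqrt TL\bigr\}+C_1L+\dmax+4\epsilon .
\end{equation}
They also assert that the first denominator in $C_1$ may be replaced by $\dmin$ when ``$\epsilon\ll\dmin$''.

\begin{corollary}\label{cor:orig}
Inequality \eqref{eq:orig} holds on every instance once $(R_0-\epsilon-L/\epsilon)_+$ is added to its right side. The added term is zero whenever $\dmax^2\le L$. In particular, \eqref{eq:orig} holds as written for all rewards in $[0,1]$, and for every subGaussian instance once $T$ is large enough.
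\end{corollary}

The two differences from the original statement cannot be removed.

\begin{proposition}\label{prop:counter}
\textup{(a)} Without an added term, \eqref{eq:orig} fails on some subGaussian instances.
\textup{(b)} With $\dmin$ as the first denominator in $C_1$, it fails on instances with rewards in $[0,1]$ and with $\epsilon/\dmin$ arbitrarily small.
\end{proposition}

\subsection{Conservative-UCB}

This algorithm chooses $\cI$ and $j_t$ as above, but pulls an arm of $N_{j_t}$ with the largest lower confidence bound $U_t(i)-2\sqrt{L/O_t(i)}$. Let $\Delta_{2\epsilon}$ be the least value of $|\mu(i)-\mu(j)|$ over distinct arms with $\Delta_i,\Delta_j<2\epsilon$, or $+\infty$ if there is no such pair.

The known-graph version differs only when $N_{j_t}$ is not a clique. For each such neighborhood $N_j$ it uses two nonadjacent arms $p,q\in N_j$ for which $N_p\cap N_j$ and $N_q\cap N_j$ are cliques. As in the original analysis, this pair is fixed for each $j$. The algorithm lets $j_t'$ be the member of the pair with the larger UCB, and maximizes the lower confidence bound over $N_{j_t'}\cap N_{j_t}$.

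\begin{theorem}\label{thm:cons}
On every instance,
\begin{align*}
R_T(\pi_{\mathrm{Cons}})&\le R_0+15\epsilon L/\Delta_{2\epsilon}^2+C_0L+\dmax,\\
R_T(\pi_{\textup{Cons-Graph}})&\le R_0+2\sqrt{5TL}+(C_0+8/\epsilon)L+\dmax+\epsilon .
\end{align*}
\end{theorem}

\subsection{UCB-N}

UCB-N pulls an arm maximizing $U_t$ over $V$. An unobserved arm has infinite index, so the first rounds are an initialization in the above sense.

\begin{theorem}\label{thm:ucbn}
The bound of Theorem~\ref{thm:main} also holds for UCB-N.
\end{theorem}

With the same two corrections as before, Theorems~\ref{thm:cons} and~\ref{thm:ucbn} imply Theorems 3--5 of \citet{qi2025}, by inequality \eqref{eq:absorb} below.

\section{Conclusion}

On a similarity graph, Double-UCB can be analyzed by summing confidence widths over two cliques. This replaces layering, dyadic phases and the separate gap-free argument, and it gives a smaller bound. The same count handles the other stationary algorithms for the model.

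\appendix

\section{Facts and Lemmas}

Call arm $i$ \emph{optimistic} if $U_t(i)\ge\mu(i)$ in every main round.

\begin{lemma}\label{lem:conf}
\textup{(a)} An arm that is specified before any of its rewards is observed is optimistic with probability at least $1-\frac1{2T}$.

\textup{(b)} There is a random variable $\Lambda\ge0$ with $\E\Lambda\le4L$ and $\E\max\{\Lambda,4L\}\le5L$ such that, for all arms $i$ and all main rounds $t$,
\[
U_t(i)\le\mu(i)+\sqrt{\Lambda/O_t(i)}.
\]
\end{lemma}

\begin{proof}
Imagine that every arm is observed in every round after $T$. Whether $X_t(i)$ is observed is decided before $X_t$ is drawn, so the successive observations of arm $i$ are i.i.d. Write the average of the first $n$ of them as $\mu(i)+Z_{i,n}\sqrt{L/n}$. Then
\[
U_t(i)-\mu(i)=(1+Z_{i,n})\sqrt{L/n}\qquad\text{for } n=O_t(i),
\]
and the subGaussian assumption gives, for each fixed $n$ and either sign,
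\begin{equation}\label{eq:mgf}
\E\, e^{4L(\pm Z_{i,n}-1)}\le e^{2L-4L}=\frac1{2T^2}.
\end{equation}

(a) By Markov's inequality, $\mathbb P(Z_{i,n}<-1)\le1/(2T^2)$. Sum over $n\le T$. For an arm specified during the run, argue conditionally on the history at that moment.

(b) Let $Y:=\max_{i\in V,\,n\le T}(1+Z_{i,n})_+/2$ and $\Lambda:=4LY^2$. The bound on $U_t(i)$ holds by definition. Since $y_+\le e^{y-1}$ for all real $y$, \eqref{eq:mgf} gives
\[
\E\, Y^{8L}\le\sum_{i\in V}\sum_{n\le T}\E\, e^{4L(Z_{i,n}-1)}\le\frac{KT}{2T^2}\le\frac12 .
\]
By Jensen's inequality, $\E Y^2\le1$ and $\E\max\{Y^2,1\}\le(3/2)^{1/(4L)}\le5/4$.
\end{proof}

\section{Detailed Proofs}\label{app:proofs}

\subsection{Proof of Proposition~\ref{prop:graph}}\label{app:graph}

The means in $N_j^+$ lie in $[\mu(j),\mu(j)+\epsilon)$, and those in $N_j^-$ lie in $(\mu(j)-\epsilon,\mu(j))$. So both sets are cliques. Hence $2\gamma(G)$ cliques cover $V$, and $m+1\le2\gamma(G)$. By domination some $\alpha_k$ has gap less than $\epsilon$. Thus $\Delta_{\alpha_0}<\epsilon$, that is, $i^*\in N_{\alpha_0}^+$.

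Independence gives $d_k\ge k\epsilon$. Since $1/k\le\int_{k-1/2}^{k+1/2}dx/x$,
\[
\sum_{k=1}^m\frac1{d_k}\le\frac{\log(2m+1)}{\epsilon}\le\frac{\log(4\gamma(G))}{\epsilon},
\qquad
\sum_{k=1}^m\frac{\Delta_{\alpha_0}+\epsilon}{d_k^2}\le\sum_{k\ge1}\frac{2\epsilon}{k^2\epsilon^2}=\frac{\pi^2}{3\epsilon}.
\]
This proves \eqref{eq:series} when $\dmin<\epsilon$. Otherwise $\alpha_0=i^*$ and $d_k\ge\dmin+(k-1)\epsilon$, so the second sum is at most
\[
\frac{\epsilon}{\dmin^2}+\int_{\dmin}^\infty\frac{dx}{x^2}\le\frac{2}{\dmin}\le\frac{\pi^2}{3\dmin}.
\]
This proves \eqref{eq:series} in the remaining case. \qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

List $\cI$ as $\alpha_0,\dots,\alpha_m$ as in Proposition~\ref{prop:graph}, and let $\cE$ be the event that $i^*$ and $\alpha_0$ are both optimistic. The arm $\alpha_0$ is the first arm pulled in the clique $N_{i^*}$, and it is unobserved when selected. So Lemma~\ref{lem:conf}(a) applies to both arms, and $\mathbb P(\cE^c)\le1/T$. The main rounds on $\cE^c$ therefore contribute at most $\dmax$ to the regret.

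Now assume $\cE$ and consider only main rounds. Each arm enters these rounds with at least one observation.

\medskip\noindent\textbf{Step 1: rounds with $j_t\ne\alpha_0$.}
Let $k\ge1$. Every round with $j_t=\alpha_k$ observes $\alpha_k$. In the $n$-th such round we thus have $O_t(\alpha_k)\ge n$, and
\[
\mu(\alpha_0)\le U_t(\alpha_0)\le U_t(\alpha_k)\le\mu(\alpha_k)+\sqrt{\Lambda/n}.
\]
So there are at most $\Lambda/d_k^2$ such rounds. Each costs at most $\Delta_{\alpha_k}+\epsilon=d_k+\Delta_{\alpha_0}+\epsilon$. By \eqref{eq:series}, the total cost over all $k\ge1$ is at most $C_0\Lambda/4$.

\medskip\noindent\textbf{Step 2: rounds with $j_t=\alpha_0$.}
For each sign, let $F_\pm$ be the set of these rounds in which $i_t\in N_{\alpha_0}^\pm\setminus\{i^*\}$. If $\dmin\ge\epsilon$, then $N_{\alpha_0}=\{i^*\}$ and both sets are empty. Because $N_{\alpha_0}^\pm$ is a clique, the $n$-th round of $F_\pm$ has $O_t(i_t)\ge n$. Because $i^*\in N_{\alpha_0}$, that round satisfies
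\begin{equation}\label{eq:width}
\mu(i^*)\le U_t(i^*)\le U_t(i_t)\le\mu(i_t)+\sqrt{\Lambda/n}.
\end{equation}
Summing over $n$, the rounds with $j_t=\alpha_0$ cost at most
\begin{equation}\label{eq:sum}
2\sqrt{\Lambda|F_+|}+2\sqrt{\Lambda|F_-|}.
\end{equation}
We have $|F_+|+|F_-|\le T$, and \eqref{eq:width} in the last round of $F_\pm$ gives $|F_\pm|\le\Lambda/\dmin^2$. Hence \eqref{eq:sum} is at most $\min\{2\sqrt{2\Lambda T},\,4\Lambda/\dmin\}$.

\medskip
Finally take expectations, using $\E\Lambda\le4L$ and $\E\sqrt\Lambda\le2\sqrt L$. Step 1 contributes at most $C_0L$, Step 2 at most $B$, and the initialization $R_0$. \qed

\subsection{Proof of Corollary~\ref{cor:orig}}

If $\dmin<\epsilon$, a second-best arm is by itself an independent dominating set of the clique $N_{i^*}$, so $S\ge1/\dmin$. Since $L>1$, it follows in all cases that $B\le\min\{32L^2S,16\sqrt TL\}$. Next, $C_1-C_0=4(1-\log2)/\epsilon\ge1/\epsilon$, so
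\begin{equation}\label{eq:absorb}
R_0+C_0L\le C_1L+\epsilon+(R_0-\epsilon-L/\epsilon)_+ .
\end{equation}
With Theorem~\ref{thm:main}, this proves the first claim. For the second, $m\epsilon\le\dmax$ gives
\[
\sum_{j\in\cI}\Delta_j\le\epsilon+m\dmax\le\epsilon+\dmax^2/\epsilon .
\]
Thus $R_0\le\epsilon+L/\epsilon$ whenever $\dmax^2\le L$. \qed

\subsection{Proof of Proposition~\ref{prop:counter}}

Both examples have constant rewards and no edges between distinct arms. Thus $S=0$, $\gamma(G)=K$ and $\cI=V$.

(a) Take $\epsilon=1$, $K=T$ and $\mu(k)=-k$ for $1\le k\le K$. Every arm is pulled once, so the regret is $K(K-1)/2$. The right side of \eqref{eq:orig} is $K+O(\log^2K)$, which is smaller for large $K$.

(b) Take $K=10^4$, any $\epsilon\le1/(2K)$, and any $T$ with $T\ge K(L+1)$. Let $\mu(1)=1$ and $\mu(k)=(k-2)\epsilon$ for $k\ge2$, so that $\dmin\ge1/2$. Some arm is pulled at least $L+1$ times, and at its last pull its index is at most $2$. In that round every arm has $\sqrt{L/O_t(i)}\le U_t(i)\le2$, and so has been pulled at least $L/4$ times. The regret is therefore at least $(K-1)L/8>1200L$. The asserted bound is at most $8(\log(2K)+1+\pi^2/3)L+2<116L$. \qed

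\subsection{Proof of Theorem~\ref{thm:cons}}

The treatment of $\cE^c$ and Step 1 of Appendix~\ref{app:main} use only the rule for $j_t$ and the fact that $i_t\in N_{j_t}$. It remains to bound the cost, on $\cE$, of the rounds with $j_t=\alpha_0$. Each of them costs less than $2\epsilon$.

Put $\Lambda':=\max\{\Lambda,4L\}$. Suppose that $b$ is optimistic, that the lower confidence bound of $i_t$ is at least that of $b$, and that $O_t(b),O_t(i_t)\ge n$. Then
\[
\mu(b)-2\sqrt{L/n}\le U_t(i_t)-2\sqrt{L/O_t(i_t)}\le\mu(i_t)+\frac{\sqrt{\Lambda'}-2\sqrt L}{\sqrt n}.
\]
This gives the analogue of \eqref{eq:width}:
\begin{equation}\label{eq:lcb}
\mu(b)-\mu(i_t)\le\sqrt{\Lambda'/n}.
\end{equation}

\noindent\textbf{Without the graph.}
Apply \eqref{eq:lcb} in the $n$-th round of $F_+$ with $b=i^*$, and in the $n$-th round of $F_-$ with $b=\alpha_0$. This is valid because $N_{\alpha_0}^+$ and $N_{\alpha_0}^-\cup\{\alpha_0\}$ are cliques. The left side is at least $\Delta_{2\epsilon}$, so $|F_\pm|\le\Lambda'/\Delta_{2\epsilon}^2$. The cost is at most $\epsilon|F_+|+2\epsilon|F_-|\le3\epsilon\Lambda'/\Delta_{2\epsilon}^2$, and $\E\Lambda'\le5L$.

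\medskip\noindent\textbf{With the graph.}
Suppose first that $N_{\alpha_0}$ is not a clique, and label its pair so that $\mu(q)\ge\mu(p)+\epsilon$. Then $q\in N_{\alpha_0}^+$, and hence $i^*\in N_q\subseteq N_{\alpha_0}$. In particular, $q$ is still unobserved when $\alpha_0$ is selected. By Lemma~\ref{lem:conf}(a), the event that $q$ is not optimistic adds at most $2\epsilon T/(2T)=\epsilon$ to the expected cost of these rounds. If $q$ is optimistic, the argument of Step 1, applied to $q$ and $p$, shows that $j_t'=p$ in at most $\Lambda/\epsilon^2$ of them. Their expected cost is at most $8L/\epsilon$.

The other rounds maximize the lower confidence bound over one fixed clique containing $i^*$, namely $N_q\cap N_{\alpha_0}$. If $N_{\alpha_0}$ is itself a clique, all rounds with $j_t=\alpha_0$ are of this kind. By \eqref{eq:lcb} with $b=i^*$, the $n$-th such round costs at most $\sqrt{\Lambda'/n}$. Their expected cost is therefore at most $2\E\sqrt{\Lambda'T}\le2\sqrt{5TL}$. \qed

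\subsection{Proof of Theorem~\ref{thm:ucbn}}

Set $\alpha_0:=i^*$. For as long as possible, let $\alpha_k$ be a best arm among those with mean at most $\mu(\alpha_{k-1})-\epsilon$. These arms form an independent dominating set with $d_k=\Delta_{\alpha_k}$, and the cliques $V_k:=\{i:d_k\le\Delta_i<d_k+\epsilon\}$ partition $V$.

The event that $i^*$ is not optimistic contributes at most $\dmax$. Outside this event, \eqref{eq:width} holds at the $n$-th main-round pull in $V_k\setminus\{i^*\}$. For $k\ge1$ there are thus at most $\Lambda/d_k^2$ such pulls, each costing at most $d_k+\epsilon$. By \eqref{eq:series}, their total expected cost is at most $C_0L$. The pulls in $V_0\setminus\{i^*\}$ are bounded exactly as $F_+$ was in Step 2, and contribute at most $B$. Adding $R_0$ completes the proof. \qed

\end{document}
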